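# On almost sure rates of convergence for estimates of the expectation

Claude

*Autonomous unpublished manuscript*

**Abstract**

Suppose that $0<\mathbf E|X|<\infty$ and that $m=\mathbf EX$ is estimated from $n$ independent copies of $X$. We determine the best almost sure rate of convergence, with its constant, under an arbitrary bound on the tail of $|X|$. Put

$$\gamma_n=\inf_{\lambda>0}\frac1\lambda\left(\mathbf E\sqrt{1+\lambda^2X^2}-1+\frac{\log\log n}{n}\right).$$

Given the distribution of $|X|$, there are estimates $\{m_n\}$ with

$$\limsup_{n\to\infty}\frac{|m_n-m|}{\gamma_n}\le1\quad\text{a.s.},$$

however the sign of $X$ depends on $|X|$, and no estimates guarantee a constant below one. For any other rate, the best constant is given by a series test. Neither a variance nor any regularity of the tail is assumed.

The same test characterizes the almost sure rates for Banach space valued linear functionals over convex classes with an inner point: the best rate is the minimax rate plus the Hellinger modulus at $(\log\log n)/n$. Finally, one sequence of estimates has error $O(\gamma_n)$ for all integrable distributions, but no such sequence can also match the $L_1$ rate of the average for all of them.

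## 1 Introduction

We observe $D_n=(X_1,\dots,X_n)$, the beginning of an i.i.d. sequence distributed as an integrable real random variable $X$, and we estimate $m=\mathbf EX$ by some $m_n=m_n(D_n)$. Estimates may use auxiliary randomization independent of the data. The Strong Law of Large Numbers says that the average

$$\widehat m_n=\frac1n\sum_{i=1}^nX_i$$

tends to $m$ almost surely, but it gives no speed.

Antos [1] asked whether other estimates can guarantee a speed. He showed that none can for all integrable distributions, and that under $\mathbf E|X|^p<\infty$, $1\le p\le2$, none improves on the $L_1$ rate $n^{-(p-1)/p}$ of the average. His lower bounds are individual: a single distribution is bad for infinitely many $n$. They are obtained by fixing a specially designed, sparse distribution of $|X|$ and randomizing the signs.

This leaves open what can be achieved for a *given* tail, and in the mode of convergence of the strong law itself. Here the average is no longer the right benchmark. If $\mathbf P\{|X|>x\}\sim x^{-p}$ with $1<p<2$, then $|X_n|>K(n\log n)^{1/p}$ infinitely often for every $K$, so

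$$\limsup_{n\to\infty}\frac{|\widehat m_n-m|}{n^{-(p-1)/p}\log^{1/p}n}=\infty\quad\text{a.s.}$$

Estimates that damp the largest observations lose only a power of $\log\log n$. We therefore ask for the smallest error that any estimates can guarantee for all large $n$ with probability one.

Section 2 answers this for every integrable tail and every rate, with the exact constant. Section 3 gives a necessary and sufficient condition for an almost sure rate in a much wider family of problems, including vector expectations in any norm and density estimation. Section 4 treats unknown tails, and shows that optimality in the almost sure sense and in the $L_1$ sense are incompatible.

## 2 Exact rate of convergence

A *rate* is a nonincreasing sequence $\{a_n\}$ of positive numbers tending to zero. Let $\mathcal D$ be a convex class of distributions, and let $m$ be a nonconstant affine map from $\mathcal D$ to a separable Banach space $B$. Write $H(Q,Q')=1-\int\sqrt{dQ\,dQ'}$ and

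$$I(a)=\inf\{H(Q,Q'):Q,Q'\in\mathcal D,\ \|m(Q)-m(Q')\|\ge2a\},$$

where $\inf\emptyset=\infty$. The function $I$ is nondecreasing, and finite near zero. Replacing $Q'$ by $(1-\theta)Q+\theta Q'$ shows that

$$I(\theta a)\le\theta I(a)\qquad(0<\theta\le1).\tag{1}$$

To a rate $\{a_n\}$ we assign the number

$$\alpha_0=\inf\Big\{\alpha>0:\sum_{n}\frac1n\,e^{-nI(\alpha a_n)}<\infty\Big\}\in[0,\infty].\tag{2}$$

In this section $m$ is the expectation, and the class is the following. Let $P$ be a symmetric distribution on $B$ with $0<\int\|x\|\,dP<\infty$. Then $\mathcal D(P)$ consists of the distributions

$$dQ_g=(1+g)\,dP,\qquad g\text{ odd},\quad|g|\le1.$$

On the real line these are exactly the distributions with a prescribed distribution of $|X|$.

For this class $I$ can be computed. Put $\Psi(g)=H(Q_g,Q_{-g})=1-\int\sqrt{1-g^2}\,dP$. If $g=(g_1-g_2)/2$, then by the Cauchy–Schwarz inequality

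$$\sqrt{(1+g_1)(1+g_2)}+\sqrt{(1-g_2)(1-g_1)}\le2\sqrt{1-g^2}.$$

As $P$ is symmetric, this gives $H(Q_{g_1},Q_{g_2})\ge\Psi(g)$. Hence

$$I(a)=\inf\{\Psi(g):\|m(Q_g)\|\ge a\}.\tag{3}$$

In the real case let

$$\Lambda(\lambda)=\mathbf E\sqrt{1+\lambda^2X^2}-1,\qquad\gamma(u)=\inf_{\lambda>0}\frac{\Lambda(\lambda)+u}{\lambda}.$$

We have $\lambda xg+\sqrt{1-g^2}\le\sqrt{1+\lambda^2x^2}$, with equality for $g(x)=\lambda x/\sqrt{1+\lambda^2x^2}$. For this $g$,

$$m(Q_g)=\Lambda'(\lambda),\qquad\Psi(g)=G(\lambda):=1-\mathbf E(1+\lambda^2X^2)^{-1/2}=\lambda\Lambda'(\lambda)-\Lambda(\lambda).$$

Consequently

$$I(a)=\sup_{\lambda>0}\,(\lambda a-\Lambda(\lambda))\qquad(0<a<\mathbf E|X|).$$

The function $\gamma$ is concave and increasing, and $\gamma(0+)=0$. For small $u$ its infimum is attained at $\lambda(u):=G^{-1}(u)$, and $I(\gamma(u))=u$.

**Theorem 1** *Let $P$ be a symmetric distribution on the real line as above, and let $\{a_n\}$ be any rate.*

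*(a) There is a sequence $\{m_n\}$ of estimates such that*

$$\limsup_{n\to\infty}\frac{|m_n-m|}{a_n}\le\alpha_0\quad\text{a.s.}$$

*for every distribution in $\mathcal D(P)$, and also for every distribution under which $|X|$ is stochastically smaller than under $P$.*

*(b) For every $\alpha<\alpha_0$ and every sequence $\{m_n\}$ of estimates, some distribution in $\mathcal D(P)$ satisfies*

$$\limsup_{n\to\infty}\frac{|m_n-m|}{a_n}\ge\alpha\quad\text{a.s.}$$

*Part (b) holds in every separable Banach space.*

Let $\gamma_n=\gamma((\log\log n)/n)$ for $n\ge16$. For $a_n=\gamma_n$ the series in (2) diverges at $\alpha=1$, and by (1) it converges for $\alpha>1$. This gives a law of the iterated logarithm for the best estimate, valid for every integrable distribution:

**Corollary 1** *There are estimates with $\limsup|m_n-m|/\gamma_n\le1$ a.s. throughout $\mathcal D(P)$. For any estimates and any $\alpha<1$, this limit superior is a.s. at least $\alpha$ for some distribution in $\mathcal D(P)$.* □

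REMARK. If $\mathbf EX^2<\infty$, then $\gamma_n\sim\sqrt{2\mathbf EX^2(\log\log n)/n}$, and the average is optimal on $\mathcal D(P)$. If $\mathbf P\{|X|>x\}\sim x^{-p}$ with $1<p<2$, then $\Lambda(\lambda)\sim c_p\lambda^p$, where $c_p=\int_0^\infty y^{1-p}(1+y^2)^{-1/2}dy$. Thus

$$\gamma_n\sim p\,c_p^{1/p}\left(\frac{\log\log n}{(p-1)n}\right)^{(p-1)/p}.$$

For the tail $x^{-p}(\log\log x)^{1-p}$ the iterated logarithms cancel. This tail marks the threshold for the almost sure rate $n^{-(p-1)/p}$, which the average attains only if $\mathbf E|X|^p<\infty$. For the tail $x^{-1}\log^{-q-1}x$, $q>0$, we get $\gamma_n\sim1/(q\log^qn)$. □

REMARK. For the average, normalizations that need no variance go back to Klass [12], and series like (2) appear in Einmahl and Li [9]. Those laws need an additional integrability condition, which fails for the tail $x^{-p}$, $p<2$, and they do not concern other estimates.

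For a fixed sample size and confidence level, the order of the best error is known for moment classes (Devroye, Lerasle, Lugosi and Oliveira [6]) and near each integrable distribution (Dang, Lee, Song and Valiant [4]). The Hellinger modulus is due to Donoho and Liu [7], and van Parys and Zwart [17] show that it gives exact exponents for moment classes. Such results do not determine almost sure rates, because their bad distributions change with $n$. For example, under $\mathbf E|X|^p\le1$, $1<p<2$, the best error at confidence $1-1/\log n$ has order $((\log\log n)/n)^{(p-1)/p}$. Yet the Marcinkiewicz–Zygmund law gives the error $o(n^{-(p-1)/p})$ almost surely.

Time-uniform upper bounds under moment conditions are given by Wang and Ramdas [18]. Lower bounds with an iterated logarithm were proved by Farrell [10] for exponential families, and by Duchi and Haque [8], up to constants, for Cantor-like families with controlled Kullback–Leibler divergences. Like [8], we add up the errors of a sequence of tests. The main new step is Lemma 3, which fits nearly least favorable pairs for sufficiently many sample sizes into a single hypercube, for an arbitrary $P$. □

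The first lemma selects the sample sizes that matter. It holds for every convex class.

**Lemma 1** *For $0<\theta<1$ and $j\ge1$ let $N_j=\min\{n:a_n\le\theta^j\}$.*

*(a) If $\alpha>\alpha_0$, then $\sum_j\exp(-N_jI(\alpha\theta^{j-1}))<\infty$.*

*(b) If $0<\alpha<\alpha_0$, then there are $\beta>1$, nondecreasing integers $n_k\to\infty$, and numbers $s_k\ge\alpha a_{n_k}$ and $u_k>I(s_k)$ such that*

$$\frac{s_{k+1}}{s_k}\to0,\qquad n_ku_{k+1}\to0,\qquad\sum_ke^{-\beta n_ku_k}=\infty.\tag{4}$$

PROOF. (a) Put $t(n)=nI(\alpha a_n)$. The terms from $n$ to $2n$ of the convergent series in (2) add up to at least $e^{-2t(n)}/2$, so $t(n)\to\infty$. If $N_j\le n\le N_j/\theta$, then $\theta^j\ge a_n$, and (1) gives $N_jI(\alpha\theta^{j-1})\ge t(n)\theta^j/a_n$. The sum of $1/n$ over these $n$ is at least $\log(1/\theta)$. Therefore

$$\log\frac1\theta\,\sum_je^{-N_jI(\alpha\theta^{j-1})}\le\sum_n\frac1n\sum_{j:\,\theta^j\ge a_n}e^{-t(n)\theta^j/a_n}.$$

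When $t(n)\ge1$, the inner sum is at most $\sum_{i\ge0}e^{-t(n)\theta^{-i}}\le C_\theta e^{-t(n)}$. So the right side is finite.

(b) Choose $\theta$ with $\alpha\theta^{-3}<\alpha_0$, and put $t_j=N_jI(\alpha\theta^{j-2})$, ignoring the finitely many $j$ with $t_j=\infty$. We claim that there are $j_1<j_2<\cdots$ whose gaps $d_k=j_{k+1}-j_k$ satisfy

$$d_k\ge t_{j_k},\qquad d_k\to\infty,\qquad\text{and}\qquad\sum_ke^{-\theta t_{j_k}}=\infty.$$

This is clear if $\{t_j\}$ has a bounded subsequence, so assume that $t_j\to\infty$. For $N_j\le n<N_{j+1}$ we have $a_n>\theta^{j+1}$. These $n$ contribute at most

$$\frac{e^{-t_j}}{N_j(1-e^{-t_j/N_j})}\le\Big(1+\frac1{t_j}\Big)e^{-t_j}$$

to the series in (2) at $\alpha\theta^{-3}$, which diverges. Hence $\sum_je^{-t_j}=\infty$.

Go through the indices in order of nondecreasing $t_j$, and accept $j$ if $|i-j|>t_j$ for every $i$ accepted earlier. Any two accepted indices satisfy $|i-j|>\max(t_i,t_j)$. For every $j$ there is an accepted $i$ with $\max(t_i,|i-j|)\le t_j$, so that

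$$e^{-t_j}\le e^{-\theta t_i}e^{-(1-\theta)|i-j|}.$$

Summing over $j$ shows that the sum of $e^{-\theta t_i}$ over the accepted indices diverges. This proves the claim.

Now take $n_k=N_{j_k}$, $s_k=\alpha\theta^{j_k}$, $u_k=I(s_k)+1/(kn_k)$ and $\beta=1/\theta$. By (1), $n_kI(s_k)\le\theta^2t_{j_k}$ and $n_kI(s_{k+1})\le d_k\theta^{d_k}$, and (4) follows. □

**Lemma 2** *If $\Psi(g)\le u<1$ and $\tau=nu/(1-u)$, then*

$$\int\min(dQ_g^n,dQ_{-g}^n)\ge e^{-\tau-\sqrt{2\tau}}.$$

PROOF. We may assume $\Psi(g)=u$. Let $dR=\sqrt{1-g^2}\,dP/(1-u)$ and $z=\operatorname{artanh}g$. The left side equals

$$(1-u)^n\int\exp\Big(-\Big|\sum_{i=1}^nz(x_i)\Big|\Big)\,dR^n.$$

Since $\sqrt{1-g^2}=1/\cosh z$ and $z^2\le2(\cosh z-1)$, we have $\int z^2dR\le2u/(1-u)$. By symmetry $\int z\,dR=0$. Now use Jensen's inequality and $(1-u)^n\ge e^{-\tau}$. □

Nearly optimal functions in (3) for different values of $a$ overlap, and their sum need not be bounded by one. The next lemma removes the harmful overlaps at an arbitrarily small loss.

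**Lemma 3** *Let $s_{k+1}/s_k\to0$ and $u_k>I(s_k)$, and let $L\ge2$ be an integer. There are odd functions $f_k,g_k$ with $|g_k|\le1$ and $\Psi(g_k)\le u_k$, linear functionals $\ell_k$ of norm one, and a coloring of the indices $k\ge1$ with $L$ colors, such that the following hold.*

*(i) The vectors $z_k=\int xf_k(x)\,dP$ satisfy $\|z_k\|\le2s_k$ and $\ell_k(z_k)\ge((1-1/L)^2-o(1))s_k$.*

*(ii) If $f_k(x)\ne0$, then $f_k(x)=(1-1/L)g_k(x)$, and the sum of $|f_j(x)|$ over the other indices $j$ with the color of $k$ is at most $1/L$.*

PROOF. By (3), there is $g$ with $\|m(Q_g)\|\ge s_k$ and $\Psi(g)\le u_k$. Let $s=\sup_{\|\ell\|=1}\int|\ell g|\,dP$. Choose $\ell_k$ with $\int|\ell_kg|\,dP\ge\max(s_k,s/2)$; if $s\le2s_k$, a functional norming $m(Q_g)$ will do. Multiplying $|g|\operatorname{sign}\ell_k$ by a suitable constant in $(0,1]$, we get an odd $g_k$ with $\Psi(g_k)\le u_k$ and

$$\ell_kg_k\ge0,\qquad\int\ell_kg_k\,dP=s_k,\qquad\int|\ell g_k|\,dP\le2s_k\quad\text{for all }\|\ell\|=1.\tag{5}$$

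We have $\sum s_k<\infty$ and $g_k(0)=0$. Applying (5) to a countable separating family of functionals shows that $\sum_k|g_k|<\infty$ almost everywhere. We set all $g_k$ to zero on the exceptional set, and define the even function

$$\kappa(x)=\min\Big\{k\ge0:\sum_{j>k}|g_j(x)|\le\frac1L\Big\}.$$

Color the indices successively. When $1,\dots,k-1$ have been colored, the $L$ sets

$$E_{k,c}=\{x:1\le\kappa(x)<k\text{ and }\kappa(x)\text{ has color }c\}$$

are disjoint. Give $k$ a color $c$ for which $\int_{E_{k,c}}\ell_kg_k\,dP\le s_k/L$. Put $f_k=(1-1/L)g_k$ on $\{\kappa\le k\}\setminus E_{k,c}$, and $f_k=0$ elsewhere.

On $\{\kappa>k\}$ we have $|g_k|\le1<L\sum_{j>k}|g_j|$. Thus by (5)

$$\int_{\{\kappa>k\}}\ell_kg_k\,dP\le2L\sum_{j>k}s_j=o(s_k),$$

and (i) follows.

For (ii), let $j\ne k$ have the same color $c$, and let $f_j(x)f_k(x)\ne0$. Then $j,k\ge\kappa(x)$. If $j=\kappa(x)$, then $x\in E_{k,c}$, contradicting $f_k(x)\ne0$. So all such $j$ exceed $\kappa(x)$, and the definition of $\kappa$ gives (ii). □

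PROOF OF THEOREM 1. (a) We use an estimate of the type studied by Catoni [3] and by Juditsky and Nemirovski [11]:

$$\widetilde m_n(\lambda)=\frac1{n\lambda}\sum_{i=1}^n\operatorname{arsinh}(\lambda X_i).$$

Since $e^{\pm\operatorname{arsinh}y}=\sqrt{1+y^2}\pm y$, we have $\mathbf Ee^{\pm\operatorname{arsinh}(\lambda X)}\le e^{\Lambda(\lambda)\pm\lambda m}$. Markov's inequality gives

$$\mathbf P\Big\{|\widetilde m_n(\lambda)-m|>\frac{\Lambda(\lambda)+u}{\lambda}\Big\}\le2e^{-nu},\tag{6}$$

also when $|X|$ is stochastically smaller than under $P$. For small $a$, the choice $\Lambda'(\lambda)=a$ therefore gives an error above $a$ with probability at most $2e^{-nI(a)}$.

Let $\alpha>\alpha_0$ and $\theta<1$. At time $N_j$ compute this estimate with $a=\alpha\theta^{j-1}$, and keep it for $N_j\le n<N_{j+1}$, where $a_n>\theta^{j+1}$. By Lemma 1(a),

$$\mathbf P\{|m_n-m|>\alpha\theta^{-2}a_n\text{ for some }n\ge N\}\to0\qquad(N\to\infty),\tag{7}$$

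uniformly over the distributions considered. Take such sequences $\{m_n^{(i)}\}$ with constants $\alpha\theta^{-2}$ tending to $\alpha_0$, and increasing $N^{(i)}$ for which the probability in (7) is at most $2^{-i}$. Use $m_n^{(i)}$ for $N^{(i)}\le n<N^{(i+1)}$. The Borel–Cantelli lemma gives (a).

(b) We may assume $\alpha>0$. Choose $\alpha'<\alpha_0$ and $L$ with $(1-1/L)^2\alpha'>\alpha$. Apply Lemma 1(b) with $\alpha'$, and then Lemma 3. The series in (4) diverges over at least one color. Keep only that color and renumber; (4) remains true.

As in [1], let $U=(U_1,U_2,\dots)$ be independent fair signs. Given $U$, draw the data from $Q_g$ with $g=\sum_kU_kf_k$. By (ii), $|g|\le1$. The expectation is $m=\sum_kU_kz_k$. Define

$$\widehat U_k=\operatorname{sign}\ell_k\Big(m_{n_k}-\sum_{j<k}U_jz_j\Big),$$

taking $\widehat U_k=1$ if the argument is zero. If $\widehat U_k\ne U_k$ and $k$ is large, then by (i)

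$$\|m_{n_k}-m\|\ge\ell_k(z_k)-2\sum_{j>k}s_j\ge\alpha a_{n_k}.$$

By Fubini's theorem, it is enough to prove that almost surely $\widehat U_k\ne U_k$ infinitely often.

Fix $k_0$, and let $A_k$ be the event that $\widehat U_j=U_j$ for $k_0\le j\le k$. Condition on the auxiliary randomization and on all $U_j$ with $j\ne k$. Then $A_{k-1}$ is determined by $D_{n_{k-1}}$, and $\widehat U_k$ by $D_{n_k}$. According to the value of $U_k$, the data have distribution $Q_\pm=Q_{h\pm f_k}$, where $h=\sum_{j\ne k}U_jf_j$.

Let $v=1-1/L$ on $\{f_k\ne0\}$, and $v=0$ elsewhere. This function is even, and by (ii), $f_k=vg_k$ and $|h|+v\le1$. Consider the operation that keeps an observation $x$ with probability $(1+h(x)+v(x))/2$ and otherwise replaces it by $-x$. It turns the density $1\pm g_k$ into

$$(1\pm g_k)\frac{1+h+v}2+(1\mp g_k)\frac{1+h-v}2=1+h\pm f_k.$$

A common random transformation cannot increase the total variation distance. Hence the bound of Lemma 2, with $u=u_k$, holds for the pair $Q_+,Q_-$ as well. Write $n'=n_{k-1}$ and $n''=n_k-n_{k-1}$. By (4), for large $k$,

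$$\int\min(dQ_+^{n'},dQ_-^{n'})\ge1-\varepsilon_k,\qquad\int\min(dQ_+^{n''},dQ_-^{n''})\ge c\,e^{-\beta n_ku_k},$$

where $\varepsilon_k\to0$ and $c>0$ do not depend on the conditioning. The conditional probability of $A_{k-1}\setminus A_k$ is at least

$$\frac12\int_{A_{k-1}}\min(dQ_+^{n_k},dQ_-^{n_k})\ge\frac12\int_{A_{k-1}}\min(dQ_+^{n'},dQ_-^{n'})\int\min(dQ_+^{n''},dQ_-^{n''}).$$

Taking expectations, we obtain

$$\mathbf P(A_{k-1})-\mathbf P(A_k)\ge\frac c2\big(\mathbf P(A_{k-1})-\varepsilon_k\big)e^{-\beta n_ku_k}.$$

The left side is summable in $k$, while $\sum_ke^{-\beta n_ku_k}=\infty$. So the decreasing sequence $\mathbf P(A_k)$ tends to zero. Since $k_0$ was arbitrary, the proof is complete. □

## 3 Rate of convergence for convex classes

In infinite dimension, pairs of distributions do not capture the whole difficulty of estimation. We show that they do capture the whole difference between convergence in probability and almost sure convergence.

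Let $\mathcal D$ be a convex class of distributions on any measurable space, and let $m:\mathcal D\to B$ be affine and nonconstant. Assume that $\mathcal D$ is closed and $m$ is continuous in total variation. Assume also that $\mathcal D$ has an *inner point*: for some $P\in\mathcal D$ and $0<b\le1$,

$$P+b(Q-Q')\in\mathcal D\qquad\text{for all }Q,Q'\in\mathcal D.\tag{8}$$

Taking $Q=P$ shows that all members of $\mathcal D$ have $P$-densities at most $2/b$. The class $\mathcal D(P)$ with the expectation is an example in every separable Banach space, with $b=1/2$. So are Hölder classes of densities on $[0,1]$, with $P$ uniform.

Let $r_n$ be the minimax error, that is, the infimum of those $r$ for which some estimate has $\mathbf P\{\|m_n-m\|\le r\}\ge3/4$ throughout $\mathcal D$. Let $J$ be the infimum of those $J'$ for which every finite subset of $B$ with diameter $2r$ lies in a ball of radius $J'r$. Always $J\le2$. For $c_0$ and $C[0,1]$ we have $J=1$, by averaging the pointwise maximum and minimum.

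**Theorem 2** *Under these assumptions, the following are equivalent for every rate $\{a_n\}$.*

*(i) Some estimates satisfy $\|m_n-m\|=O(a_n)$ a.s. for every distribution in $\mathcal D$.*

*(ii) Some estimates and some constant $C$ satisfy $\mathbf P\{\|m_n-m\|\le Ca_n\text{ for all }n\}\ge0.9$ for every distribution in $\mathcal D$.*

*(iii) $r_n=O(a_n)$ and $\alpha_0<\infty$.*

*If $r_n=o(a_n)$, then some estimates satisfy $\limsup\|m_n-m\|/a_n\le J\alpha_0$ a.s. throughout $\mathcal D$.*

Extend the notation of Section 2 by putting $\gamma(u)=\sup\{a:I(a)\le u\}$. By (1), $I(4\gamma(u))\ge2u$. So $\alpha_0$ is finite when $a_n\ge\gamma_n$, and it is infinite when $a_n=o(\gamma_n)$. This identifies the best rate:

**Corollary 2** *If $r_n\to0$, then the rate*

$$r_n+\gamma\Big(\frac{\log\log n}n\Big)$$

*is attainable almost surely throughout $\mathcal D$, and no rate of smaller order is.* □

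Together with Theorem 1(b), we also get the exact constant for vector expectations:

**Corollary 3** *For the expectation on $\mathcal D(P)$, if $r_n=o(a_n)$, then the best almost sure constant lies between $\alpha_0$ and $J\alpha_0$. In $c_0$ and in $C[0,1]$ it equals $\alpha_0$.* □

REMARK. For Hölder densities of order $0<s\le1$, estimation at a point has $\gamma(u)\asymp u^{s/(2s+1)}$, and the best almost sure rate is $((\log\log n)/n)^{s/(2s+1)}$. For estimation in $L_1$, $\gamma(u)=O(\sqrt u)$, and almost sure convergence costs nothing in rate.

Condition (8) cannot be omitted. For the class $\mathbf E|X|^p\le1$, $1<p<2$, the average attains $a_n=n^{-(p-1)/p}$, although $\alpha_0=\infty$. □

REMARK. Theorem 2 is a statistical counterpart of the theorem of Ledoux and Talagrand [14], which reduces the law of the iterated logarithm for sums in a Banach space to moment conditions and boundedness in probability (see also [9]). For the best estimate on $\mathcal D(P)$, the norm needs no moment beyond the first. □

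We use two known results.

**Lemma 4** (LE CAM [13], SECTION 16.4) *Let $\mathcal H$ and $\mathcal H'$ be convex sets of distributions, dominated by one probability measure, with $H(Q,Q')\ge u$ for all $Q\in\mathcal H$ and $Q'\in\mathcal H'$. Then some test between them, based on $n$ observations, has all error probabilities at most $e^{-nu}$.* □

**Lemma 5** (MOSSEL, OLESZKIEWICZ AND SEN [16], COROLLARY 1.11) *Let $R$ be a distribution, $q>0$, $\rho=1/(2+2q)$, and $T(x,\cdot)=\rho\delta_x+(1-\rho)R$. For every measurable function $\varphi$ of $n$ variables with values in $[0,1]$,*

$$\int(T^{\otimes n}\varphi)^{-q}\,dR^n\le\Big(\int\sqrt\varphi\,dR^n\Big)^{-2q}.\quad\square$$

Lemma 5 is stated in [16] for finite spaces and positive functions. The general case follows by adding a small constant to $\varphi$ and conditioning on finite product $\sigma$-fields.

To *dilute* a sample by $Q_0\in\mathcal D$ with weight $w$ means to keep each observation with probability $w$, and otherwise to replace it by an independent draw from $Q_0$. This turns $Q$ into $Q'=wQ+(1-w)Q_0\in\mathcal D$. As $m$ is affine, an estimate of $m(Q')$ with error $r$ gives an estimate of $m(Q)$ with error $r/w$.

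**Lemma 6** *For $0<\varepsilon<1/4$ there is $C=C(\varepsilon,b)$ with the following property. If $n\ge1/\varepsilon$, $a>0$, and $r_n$ and $I(a)$ are finite, then some estimate satisfies, throughout $\mathcal D$,*

$$\mathbf P\{\|m_n-m\|>(J+\varepsilon)a+Cr_n\}\le Ce^{-(1-3\varepsilon)nI(a)}.$$

PROOF. Let $r>r_n$ and $n'=\lceil\varepsilon n\rceil\le2\varepsilon n$. A sample of size $n$, diluted by $P$ with weight $\varepsilon/4$, needs more than $n'$ genuine observations with probability at most $1/4$. Hence some estimate based on $n'$ observations has error at most $4r/\varepsilon$ with probability at least $1/2$, throughout $\mathcal D$.

Put $q=1/\varepsilon$, $\rho=1/(2+2q)$ and $w=b\rho/2$. Dilute $D_{n'}$ by $P$ with weight $w$, apply the estimate just described, and convert the result to an estimate of $m$. Call this a *candidate*, and call it *good* if its error is at most $4r/(\varepsilon w)$.

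Let $Q$ be the true distribution and $Q'=wQ+(1-w)P$. Let $\varphi$ be the probability of a good candidate given the diluted sample, so that $\int\varphi\,d(Q')^{n'}\ge1/2$. The probability of a good candidate given $D_{n'}$ is

$$W=(K^{\otimes n'}\varphi)(D_{n'}),\qquad K(x,\cdot)=w\delta_x+(1-w)P.$$

From $Q\le(2/b)P$ we get

$$(1-\rho)Q'\le(1-\rho)(1-w+\rho)P\le(1-w)P.$$

Thus $K(x,\cdot)=\rho K_1(x,\cdot)+(1-\rho)Q'$ for a Markov kernel $K_1$, which takes $Q$ to $Q'$. In other words $K=K_1T$, with $T$ as in Lemma 5 for $R=Q'$. Jensen's inequality and Lemma 5 give

$$\mathbf EW^{-q}\le\int(T^{\otimes n'}\varphi)^{-q}\,d(Q')^{n'}\le4^q.$$

Generate $S=\lceil4qe^{\varepsilon nI(a)}\rceil$ candidates from $D_{n'}$, with independent randomizations. Since $e^{-x}\le(q/x)^q$, the probability that none is good is

$$\mathbf E(1-W)^S\le(4q/S)^q\le e^{-nI(a)}.$$

Round the candidates to a countable dense subset of $B$, so that the good ones have error at most $r'=8r/(\varepsilon w)$. To each candidate $z$ assign the convex set $\mathcal H_z=\{R\in\mathcal D:\|m(R)-z\|\le r'\}$, and discard $z$ if this set is empty. Whenever $\|z-z'\|>2a+2r'$, test $\mathcal H_z$ against $\mathcal H_{z'}$ on the remaining $n-n'$ observations, using Lemma 4. The first good candidate loses some test with probability at most

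$$Se^{-(n-n')I(a)}\le(4q+1)e^{-(1-3\varepsilon)nI(a)}.$$

The candidates that lose no test form a set of diameter at most $2a+2r'$. Let $m_n$ be the first point of the dense subset within $(J+\varepsilon/2)(a+r')$ of all of them. If a good candidate is among them, the error is at most $(J+\varepsilon/2)a+4r'$. It remains to take $r$ close enough to $r_n$. □

PROOF OF THEOREM 2. (iii)⇒(i). Let $\alpha>\alpha_0$. At time $N_j$ apply Lemma 6 with $a=\alpha\theta^{j-1}/(1-3\varepsilon)$, and keep the estimate until $N_{j+1}$. By (1) and Lemma 1(a), the bounds on the failure probabilities are summable. Hence

$$\limsup_{n\to\infty}\frac{\|m_n-m\|}{a_n}\le\frac{(J+\varepsilon)\alpha}{(1-3\varepsilon)\theta^2}+\frac C\theta\limsup_{n\to\infty}\frac{r_n}{a_n}\quad\text{a.s.}$$

This proves (i). The probability bounds are uniform over $\mathcal D$, so the diagonal argument after (7) also proves the last assertion of the theorem.

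(i)⇒(ii). Let $\mathcal D_i$ consist of those $Q\in\mathcal D$ under which, with probability at least $0.9$, $\|m_n-m(Q)\|\le ia_n$ for all $n$. These sets cover $\mathcal D$. They are closed: under a limit $Q$ of members of $\mathcal D_i$, the event that $\|m_n-m(Q)\|\le ia_n+\varepsilon$ for all $n\le N$ has probability at least $0.9$, for every $N$ and $\varepsilon>0$.

By Baire's theorem some $\mathcal D_i$ contains a ball of $\mathcal D$. So for some $Q_0$ and $w>0$ it contains $wQ+(1-w)Q_0$ for all $Q\in\mathcal D$. Diluting by $Q_0$ gives (ii) with $C=i/w$.

(ii)⇒(iii). Clearly $r_n\le Ca_n$. Suppose that $\alpha_0=\infty$, and apply Lemma 1(b) with $\alpha=5C/b$. Choose $Q_k,Q_k'\in\mathcal D$ with $H(Q_k,Q_k')\le u_k$ and $\|m(Q_k)-m(Q_k')\|\ge2s_k$. By (8) and convexity,

$$R_k=P+\frac b4(Q_k-Q_k')\in\mathcal D,\qquad\|m(R_k)-m(P)\|\ge\frac{bs_k}2>2Ca_{n_k}.$$

As all densities are at most $2/b$,

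$$\int\Big(\frac{dR_k}{dP}-1\Big)^2dP\le\frac{b^2}{16}\cdot\frac8b\cdot2H(Q_k,Q_k')\le u_k.$$

So the likelihood ratio of $n$ observations has second moment at most $e^{nu_k}$ under $P$.

Let $A_k$ be the event that $\|m_n-m(P)\|\le Ca_n$ for all $n\le n_k$. By (ii), $\mathbf P_P(A_{k-1})\ge0.9$ and $\mathbf P_{R_k}(A_k)\le0.1$. Since $n_{k-1}u_k\to0$, we also have $\mathbf P_{R_k}(A_{k-1})\ge0.9-o(1)$. Thus $\mathbf P_{R_k}(A_{k-1}\setminus A_k)\ge1/2$ for large $k$, and the Cauchy–Schwarz inequality gives

$$\mathbf P_P(A_{k-1}\setminus A_k)\ge\tfrac14e^{-n_ku_k}.$$

These events are disjoint, which contradicts (4). □

## 4 Rate of convergence for unknown tails

We return to real $X$. The estimates of Section 2 use a bound on the tail. The rate $\gamma_n$ can be attained without one, and for regular tails so can the constant. In this section $\gamma_n$ is computed from the actual, unknown distribution of $|X|$.

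**Theorem 3** *There are a sequence $\{m_n\}$ of estimates and an absolute constant $C$ such that, whenever $0<\mathbf E|X|<\infty$,*

$$\limsup_{n\to\infty}\frac{|m_n-m|}{\gamma_n}\le C\quad\text{a.s.}$$

*If $\mathbf EX^2<\infty$, or if $\mathbf P\{|X|>x\}$ is regularly varying, then the same estimates satisfy this with $C=1$.*

In the $L_1$ sense the average needs no iterated logarithm. Indeed, symmetrization and the subadditivity of $\sqrt{1+y}-1$ give

$$\mathbf E|\widehat m_n-m|\le\frac2n\,\mathbf E\Big(\sum_{i=1}^nX_i^2\Big)^{1/2}\le\inf_{\lambda>0}\frac{2(1+n\Lambda(\lambda))}{n\lambda}=2\gamma(1/n).\tag{9}$$

One might hope for estimates that combine this with Theorem 3, as the average does when the variance is finite. This is impossible. Matching the average in $L_1$ forces a power of $\log n$ into the almost sure error:

**Theorem 4** *Suppose that $\mathbf E|m_n-m|=O(\mathbf E|\widehat m_n-m|)$ for every nondegenerate distribution on the integers with finite mean. Then for every $1<p<2$ there are $\delta>0$ and a distribution on the integers with $\mathbf P\{|X|>x\}=O(x^{-p})$ such that*

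$$\mathbf P\big\{|m_n-m|>n^{-(p-1)/p}\log^\delta n\ \text{ infinitely often}\big\}\ge\frac12.$$

REMARK. The first part of Theorem 3 can also be obtained from the analysis of the median of means in [4]. The constant one uses intersecting intervals in the manner of Lepskii [15]. We do not determine the best constant for tails that are both unknown and irregular.

Theorem 4 is an individual, almost sure relative of the result in [6] that no estimate is sub-Gaussian at all confidence levels under a finite variance alone. The use of Baire's theorem against almost sure guarantees for the mean goes back at least to Dembo and Peres [5]. □

PROOF OF THEOREM 3. We update the estimate only at the times $n=n_j=\lfloor\exp(j/\log j)\rfloor$, for large $j$. This costs nothing, since $n_{j+1}/n_j\to1$ and $\gamma$ is concave. Write $t=\log\log n\sim\log j$ and $u=t/n$. All statements below hold almost surely for large $j$.

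Let $\widehat G$ be the empirical version of $G$, and let $\widehat\lambda$ be its inverse. The terms of $\widehat G$ lie in $[0,1]$, so their variance is at most their mean. For a fixed integer $K\ge64$ and $\delta=4/\sqrt K$, Bernstein's inequality shows that

$$\lambda((1-\delta)Ku)\le\widehat\lambda(Ku)\le\lambda((1+\delta)Ku)\tag{10}$$

fails with probability at most $2e^{-4t}$, which is summable in $j$.

Start with the interval $[\log\widehat\lambda(64u)-5,\ \log\widehat\lambda(64u)]$. For $K=64,\dots,j$ in turn, intersect it with the closed interval of radius $24/\sqrt K$ around

$$2\log\widehat\lambda(Ku)-\log\widehat\lambda(K^2u),$$

and stop before the intersection becomes empty. Round the midpoint of the result to a multiple of $1/t$, call it $\log\lambda^*$, and put $m_n=\widetilde m_n(\lambda^*)$. If a required value of $\widehat\lambda$ is undefined, put $m_n=0$. This happens only finitely often, because $j^2u\to0$.

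Since $\Lambda(c\lambda)\le\max(1,c^2)\Lambda(\lambda)$, multiplying $\lambda$ by $c$ increases the error bound in (6) by a factor of at most $\max(c,1/c)$.

For an arbitrary distribution, (10) gives

$$\lambda_1:=e^{-6}\lambda(32u)\le\lambda^*\le e\,\lambda(96u)=:\lambda_2.$$

The function $h_\lambda(x)=\operatorname{arsinh}(\lambda x)/\lambda$ is odd in $x$, and decreasing in $\lambda$ for $x>0$. Therefore

$$|h_{\lambda^*}(x)-h_{\lambda_1}(x)|\le h_{\lambda_1}(|x|)-h_{\lambda_2}(|x|).$$

Apply (6) with $(\lambda_1,32u)$ to both $X$ and $|X|$, and with $(\lambda_2,96u)$ to $|X|$. We get

$$|m_n-m|\le2e^6\gamma(32u)+e\,\gamma(96u)\le C\gamma(u).$$

Now let the variance be finite or the tail be regularly varying. By Karamata's theorems (see [2], Section 1.5),

$$G(\lambda)=\int_0^\infty y(1+y^2)^{-3/2}\,\mathbf P\{|X|>y/\lambda\}\,dy$$

is regularly varying at zero with some index $p\in[1,2]$, and its inverse has index $1/p$. By (10), for each fixed $K\ge64$,

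$$\Big|\log\widehat\lambda(Ku)-\log\lambda(u)-\frac{\log K}p\Big|\le\frac8{\sqrt K}.$$

So the $K$th interval eventually contains $\log\lambda(u)$. The starting interval does too, by (10) and $96<e^5$. It follows that $\lambda^*/\lambda(u)\to1$.

There are at most $2t+1$ grid points with $|\log\lambda-\log\lambda(u)|\le1$. Apply (6) to each of them, with $(1+\varepsilon)u$ in place of $u$. The total failure probability is at most $(4t+2)e^{-(1+\varepsilon)t}$, which is summable in $j$. Hence $|m_n-m|\le(1+\varepsilon+o(1))\gamma(u)$ for every $\varepsilon>0$. □

PROOF OF THEOREM 4. Consider the distributions with masses $w_k$ at $2^k$, $k\ge1$, and the remaining mass at zero, where $0<\sum_k2^kw_k<1$. With the metric $\sum_k2^k|w_k-w_k'|$ they form an open subset of a complete metric space. The mean, the number $e_n=\mathbf E|\widehat m_n-m|$, and the distribution of $D_n$ in total variation all depend continuously on $w$. Hence the sets

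$$\mathcal W_C=\big\{w:\mathbf P\{|m_n-m|\le Ce_n\}\ge0.9\text{ for all }n\ge C\big\},\qquad C=1,2,\dots,$$

are closed. By the assumption and Markov's inequality they cover the space. So some $\mathcal W_C$ has nonempty interior, and this interior contains a distribution $P$ with $w_k=2^{-kp}$ for all large $k$. By (9), $e_n(P)=O(n^{1/p-1})$.

Choose an integer $K$ with $K-C(\sqrt K+1)>1$, and put $\delta=1/(40Kp)$. For $n=n_i=(20K)^i$, let $M$ be the power of two in $[n^{1/p}\log^\delta n,\ 2n^{1/p}\log^\delta n)$. Obtain $Q_i$ from $P$ by moving mass $K/n$ from zero to $M$. Since $KM/n\to0$, we have $Q_i\in\mathcal W_C$ for large $i$. Moreover, for large $i$,

$$m(Q_i)-m(P)=\frac{KM}n,\qquad e_n(Q_i)\le e_n(P)+\frac{\sqrt KM}n\le\frac{(\sqrt K+1)M}n.$$

Thus the event $F_i=\{|m_n-m(P)|>M/n\}$ has probability at least $0.9$ under $Q_i$.

Under $Q_i$ the expected number of observations equal to $M$ is at most $2K$. So with probability at least $0.9$ there are at most $20K$ of them. On this event, for large $i$,

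$$\frac{dQ_i^n}{dP^n}\le\Big(1+\frac{KM^p}n\Big)^{20K}\le(1+4K\log^{\delta p}n)^{20K}\le\log n.$$

Fix $i_0$, and let $A_i$ be the event that none of $F_{i_0},\dots,F_i$ occurs. Suppose that $\mathbf P_P(A_i)\ge1/2$ for all $i$. The distributions of $D_{n_{i-1}}$ under $P$ and $Q_i$ are within $n_{i-1}K/n_i=0.05$ in total variation, so $\mathbf P_{Q_i}(A_{i-1})\ge0.45$. Combining these bounds,

$$\mathbf P_P(A_{i-1}\cap F_i)\ge\frac{0.45-0.1-0.1}{\log n_i}=\frac1{4i\log(20K)}.$$

The events on the left are disjoint and the right side is not summable, a contradiction. Hence for every $i_0$, some $F_i$ with $i\ge i_0$ occurs with $P$-probability at least $1/2$. Letting $i_0\to\infty$ completes the proof. □
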